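# The number of facets of near-optimal quantization cells

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In this paper, the loss of a quantizer is bounded from below in terms of the number of facets of its cells. Among convex polytopes in $\mathbb R^k$ with at most $m$ facets, $2k\le m\le e^{ck}$, the smallest normalized second moment exceeds that of the ball by a relative amount of order $1/\ln(m/k)$. A lower bound of the same form holds for the redundancy of every partition into convex polyhedra. It applies to smooth sources at small distortion and, with a rate-dependent factor, to the white Gaussian source at every rate. For smooth sources, coming within $\varepsilon$ nats per dimension of the Shannon lower bound thus takes $k e^{c/\varepsilon}$ facets per cell on average when $\varepsilon$ is small. In high dimension, the cell of an optimal lattice quantizer has exponentially many facets.**

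## I. Introduction

Vector quantizers and adaptive histograms divide the input space into cells, and their accuracy depends on the shape of these cells. Competitive learning produces Voronoi cells, which can be nearly round but are expensive to search and to measure. The neural tree of Martinez [1] uses boxes, which are cheap in both respects. Martinez attributes its larger error on Gaussian data to the greater flexibility of Voronoi cells, and suggests general hyperplanes as a more costly remedy. All these schemes produce convex polyhedra. They differ in the number of facets of a cell, which is the number of linear tests needed to describe it. The underlying question is therefore how much accuracy a given number of facets can buy.

The two extremes are classical [2]. In dimension $k$, cubes lose $0.176\,k$ nats against the Shannon lower bound. No cell does better than the ball, which loses $\frac12\ln k+O(1)$ nats. Random codebooks [3] and random lattices [4], [5] come close to the ball. Less is known in between. The regular polygons are optimal in the plane [6]. A bound depending on the number of facets is obtained for lattice cells in [7], by splitting the cell into pyramids, and is used there in dimension four. In high dimension, the smallest surface area of a polytope with $m$ facets and given volume has been determined up to constants [8]. A constant factor is, however, the entire effect of interest for the second moment. Lower bounds for approximating a ball in Gaussian measure [9], [10] concern sets that share most of their mass with the ball, whereas a good cell may share only a fraction $e^{-\varepsilon k}$. We know of no earlier bound that separates the second moment of polytopes from that of the ball by an amount independent of $k$, even for $m=2k$.

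In this paper, the least loss of a polytope relative to the ball is shown to be of order $k/\ln(m/k)$ nats, for $2k\le m\le e^{ck}$ (Theorem 2). The lower bound extends to whole partitions, for the two classes of sources defined in Section II (Theorem 1). No tree, lattice or Voronoi structure is assumed.

The proof observes the source through weak Gaussian noise and studies the posterior law, as in Eldan's stochastic localization [11]. The main step is to select a subspace, spanned by a few facet normals, that contains all the directions in which the posterior behaves badly. The cost of this selection is controlled by an entropy inequality of the kind used in [12]. A Boolean analogue of the result is Traxler's bound on the sensitivity of narrow CNF formulas with few satisfying assignments [13].

## II. Definitions and sources

Logarithms are natural, $\gamma$ is the standard Gaussian law on $\mathbb R^k$, and $V(\cdot)$ denotes volume. The letters $c$ and $A$ stand for positive absolute constants, which may change from line to line.

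Let $X$ have a density $p$ and finite differential entropy $h(X)$. Its support is partitioned, up to null sets, into countably many convex polyhedra $S_l$ of positive probability. The cell $S_l$ has $m_l$ facets, including any on the boundary of the support. Let $L$ be the index of the active cell and $c_l=\mathbf E(X\mid L=l)$. Put

$$D=\frac1k\,\mathbf E|X-c_L|^2,\qquad H=H(L),\qquad m=\mathbf E\,m_L .$$

These are assumed finite. For $N$ cells we have $H\le\ln N$, with equality when the cells are equiprobable. The *redundancy* is the excess of $H$ over the Shannon lower bound,

$$J=H-h(X)+\frac k2\ln(2\pi eD).$$

Since $h(X\mid L)=h(X)-H$, it can also be written as

$$J=\mathbf E\;\mathrm{KL}\Big(\text{law of }\frac{X-c_L}{\sqrt D}\text{ given }L\;\Big\|\;\gamma\Big)\ \ge 0. \tag{1}$$

For the uniform law on a convex body $P$, regarded as a single cell, we write

$$J(P)=\frac k2\ln\big(2\pi e\,G(P)\big),\qquad G(P)=\frac{D}{V(P)^{2/k}} .$$

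Here $G(P)$ is the normalized second moment. The ball $B$ minimizes it, and Stirling's formula gives $J(B)=\frac12\ln k+O(1)$.

We consider two settings, each with an effective dimension $\Delta$.

**(S) Smooth source.** The density is $p=e^{-U}$ on a convex polyhedron $\Omega$, possibly $\mathbb R^k$, with $U\in C^2(\mathbb R^k)$. For some $\kappa\ge0$,

$$\nabla^2U\succeq-\kappa I\ \text{ on }\Omega,\qquad \mathbf E|\nabla U(X)|^2\le\kappa k,\qquad \kappa D\le\tfrac14 .$$

Here $\Delta=k$. The uniform law on a polytope has $\kappa=0$. Independent standard exponential or Gaussian coordinates have $\kappa=1$. Finite Gaussian mixtures with a common covariance have finite $\kappa$. All the test densities of [1] are therefore covered once $D$ is small enough.

**(G) Gaussian source.** $X\sim\gamma$ and $D<1$ is arbitrary. Here $\Delta=k(1-D)$, and $J$ is exactly the excess of $H$ over the rate-distortion function.

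## III. Lower bound

Fix the parameters

$$m'=\max(m,\Delta),\qquad T^2=16\ln\frac{3000\,m'}{\Delta},\qquad \tau=\frac1{625\,T^2},\qquad \sigma^2=\tau D .$$

Note that $\tau<10^{-4}$. Let $Z\sim\gamma$ be independent of $X$. Define the noisy residual $Y$ and an auxiliary vector $W$ by

$$Y=\frac{X-c_L+\sigma Z}{\sqrt D},\qquad
W=\begin{cases}-Z&\text{in (S)},\\ (\sigma X-Z)/\sqrt{1+\sigma^2}&\text{in (G)}.\end{cases}$$

In both settings $W\sim\gamma$ and $\mathbf E|Y|^2=k(1+\tau)$. In (G), $W$ is independent of $X+\sigma Z$. A direct computation gives $-\mathbf E\langle Y,W\rangle=\sqrt\tau\,\Delta$ in (S). In (G), where $\mathbf E\langle X-c_L,X\rangle=kD$, it gives $\sqrt\tau\,\Delta/\sqrt{1+\sigma^2}$. In either case

$$-\mathbf E\langle Y,W\rangle\ \ge\ 0.999\,\sqrt\tau\,\Delta. \tag{2}$$

Let $\pi$ be the law of $W$ given $(L,Y)$, with mean $b$ and covariance $\Gamma$. The central quantity is

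$$g=I(W;L,Y)=\mathbf E\,\mathrm{KL}(\pi\|\gamma).$$

The Gaussian law maximizes entropy under a second moment constraint. It follows that $\mathbf E|b|^2\le2g$, and also that

$$g\le J+\tfrac12\tau\Delta. \tag{3}$$

Indeed, in (S),

$$g=h(Y\mid L)-h(X/\sqrt D\mid L)\le J+\tfrac k2\ln(1+\tau).$$

In (G),

$$g=H(L\mid X+\sigma Z)=H-h(X+\sigma Z)+h(X+\sigma Z\mid L)\le J+\tfrac k2\ln\tfrac{1+\tau}{1+\tau D}.$$

Our aim is to show that a small number of facets forces $g$ to exceed $\tau\Delta$.

Let $u_1,\dots,u_{m_L}$ be the outward unit normals of $S_L$. The law $\pi$ lives on a translated and dilated copy of $S_L$, say $K=\{w:\langle u_i,w\rangle\le\beta_i\ \forall i\}$. On $K$ its density is

$$\rho(w)\propto\exp\big(-|w|^2/2-\Phi(w)\big),$$

where $\Phi(w)=U(c_L+\sqrt D\,Y+\sigma w)$ in (S) and $\Phi=0$ in (G). In (S) we have $\nabla^2\Phi\succeq-(\tau/4)I$ on $K$, so $\pi$ is log-concave in both settings. The vector $f=\int\nabla\Phi\,d\pi$ vanishes in (G), and satisfies $\mathbf E|f|^2\le\tau k/4$ in (S).

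Let $\lambda_i\ge0$ be the integral of $\rho$ over the $i$th facet of $K$. Let $d_i=\beta_i-\langle u_i,b\rangle$ be the distance from $b$ to the hyperplane of that facet. The first lemma relates these boundary quantities to $g$.

*Lemma 1:* Almost surely,

$$-b=\sum_i\lambda_iu_i+f,\qquad u_i^{\mathsf T}\Gamma u_i\le d_i^2\quad\forall\, i .$$

Moreover, $\mathbf E\sum_i\lambda_id_i\le 2g+\tau\Delta/4$.

*Proof:* Given in appendix A.

We would like to bound $\langle Y,u_i\rangle$ by a multiple of $Td_i$. This can fail because $Y$ has a large component along $u_i$, or because the cell is locally very thin in that direction. The second lemma removes both obstructions with one subspace. It is the only place where the number of facets is used. The orthogonal projection onto a subspace $F$ is denoted by $P_F$.

*Lemma 2:* There is a subspace $F$, depending on $(L,Y)$, such that

$$\big|\langle P_{F^\perp}Y,u_i\rangle\big|\le e\,T\sqrt{u_i^{\mathsf T}\Gamma u_i}\quad\forall\, i,$$

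$$\mathbf E|P_FY|^2\le 2T^2g+16J+\Delta/125 .$$

*Proof:* Given in appendix B.

*Lemma 3:* If $J\le\Delta/2000$, then $g>\tau\Delta$.

*Proof:* Since $b=\mathbf E(W\mid L,Y)$, the left side of (2) equals $-\mathbf E\langle Y,b\rangle$. Split $Y$ along $F$ and $F^\perp$, and use the identity of Lemma 1 in the second part:

$$-\mathbf E\langle Y,b\rangle=-\mathbf E\langle P_FY,b\rangle+\mathbf E\sum_i\lambda_i\langle P_{F^\perp}Y,u_i\rangle+\mathbf E\langle P_{F^\perp}Y,f\rangle. \tag{4}$$

Suppose that $g\le\tau\Delta$, and recall that $T\sqrt\tau=1/25$. By the Cauchy–Schwarz inequality and Lemma 2, the first term is at most

$$\sqrt{2\tau\Delta\,\big(2T^2\tau\Delta+2\Delta/125\big)}=\sqrt{0.0384}\,\sqrt\tau\,\Delta\le0.196\,\sqrt\tau\,\Delta .$$

By Lemmas 1 and 2, the second term is at most

$$eT\,\mathbf E\sum_i\lambda_id_i\le \tfrac94\,eT\tau\Delta\le0.245\,\sqrt\tau\,\Delta .$$

The third term vanishes in (G). In (S) it is at most

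$$\sqrt{k(1+\tau)}\,\sqrt{\tau k/4}\le0.501\,\sqrt\tau\,\Delta .$$

The right side of (4) is thus at most $0.942\sqrt\tau\,\Delta$, which contradicts (2). □

*Theorem 1:* In setting (S) or (G), every partition into convex polyhedra with $m$ facets per cell on average satisfies

$$J\ \ge\ \frac{\Delta}{20000\,\ln\big(3000\max(1,m/\Delta)\big)} .$$

*Proof:* The right side equals $\tau\Delta/2$, which is less than $\Delta/2000$. We may therefore assume $J\le\Delta/2000$. Lemma 3 and (3) then give $\tau\Delta<J+\tau\Delta/2$. □

## IV. Sharpness and consequences

### A. The roundest cell with $m$ facets

Theorem 1 compares a cell with a Gaussian law. For a single polytope the comparison can be made with the ball itself, and the bound is then sharp up to exponentially many facets.

*Theorem 2:* (i) Every convex polytope $P\subset\mathbb R^k$ with $m$ facets satisfies

$$J(P)\ \ge\ J(B)+\frac{c\,k}{\ln(2+m/k)}-A .$$

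(ii) For every $m\ge2k$, some centrally symmetric polytope with at most $m$ facets satisfies

$$J(P)\ \le\ J(B)+\frac{A\,k}{\ln(2+m/k)}+A .$$

Consequently, for a small enough absolute constant $c>0$ and $2k\le m\le e^{ck}$,

$$\frac{c}{\ln(m/k)}\ \le\ \min_P\frac{G(P)}{G(B)}-1\ \le\ \frac{A}{\ln(m/k)},$$

where the minimum is over polytopes with at most $m$ facets.

*Proof:* Part (ii) is proved in appendix C. The last statement follows from (i) and (ii), because $k/\ln(m/k)$ dominates the additive constants in the stated range.

For (i), we may assume $k\ge2$. Apply Section III to the uniform law on $P$, with one cell, centroid $0$ and $D=1$. Put $\delta=J(P)-J(B)\ge0$. Since $\tau\ge c/\ln(2+m/k)$, it suffices to prove

$$\delta\ge\tau k/8-A. \tag{5}$$

If $J(P)>k/2000$, this follows from $J(B)=O(\ln k)$. Otherwise Lemma 3 gives

$$g=h(Y)-\ln V(P)>\tau k .$$

We now improve on (3) by showing that $|Y|^2$ is concentrated.

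Take $B$ centered at $0$, with radius $R$ and $V(B)=V(P)$. The mean of $|x|^2$ over $B$ is $R^2k/(k+2)=ke^{-2\delta/k}$. Since the volumes are equal,

$$\int_{P\triangle B}\big||x|^2-R^2\big|\,dx=\int_P|x|^2dx-\int_B|x|^2dx\le2\delta\,V(P).$$

Also $\int_B\big||x|^2-R^2\big|\,dx\le2V(P)$. Hence $\mathbf E\big||X|^2-R^2\big|\le2+2\delta$, and so $\mathbf E\big||X|^2-k\big|\le4+4\delta$. Expanding $|Y|^2=|X+\sqrt\tau Z|^2$ gives

$$\mathbf E\big||Y|^2-(1+\tau)k\big|\le w,\qquad w=4\big(1+\delta+\sqrt{\tau k}\big).$$

Multiply the $\mathcal N(0,(1+\tau)I)$ density by $\exp\big(-\big||y|^2-(1+\tau)k\big|/w\big)$. The product has integral at most $Aw/\sqrt k$, because the $\chi^2_k$ density is at most $A/\sqrt k$ for $k\ge2$. Normalize it and use it as the reference density in Gibbs' inequality. This yields

$$h(Y)\le\frac k2\ln\big(2\pi e(1+\tau)\big)+1+\ln\frac{Aw}{\sqrt k}.$$

Since $J(P)=\delta+\frac12\ln k+O(1)$, we obtain

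$$\tau k<g\le\delta+\frac{\tau k}2+\ln\big(1+\delta+\sqrt{\tau k}\big)+A\le2\delta+\frac{3\tau k}4+A .$$

This proves (5). □

Affine maps preserve the number of facets. The same estimates therefore hold for the squared isotropic constant, which is the minimum of $G$ over affine images.

### B. Quantizers and histograms

Three published facts are used here.

- For the uniform source on a cube and $k\ge2$, optimal $N$-point quantizers have $J\le J(B)+1+o(1)$ as $N\to\infty$. This follows from Zador's random coding bound [3] and $H\le\ln N$.
- In every dimension, some lattice has a Voronoi cell $P$ with $G(P)\le(1+A/k)\,G(B)$ [5]. Hence $J(P)\le J(B)+A$.
- A lattice Voronoi cell has at most $2(2^k-1)$ facets. This is Minkowski's bound [14].

*Corollary 1:* For all sufficiently large $k$, the Voronoi cell of a lattice minimizing $G$ has between $e^{ck}$ and $2^{k+1}$ facets. For such $k$ and all sufficiently large $N$, every optimal $N$-point quantizer of the uniform source on a cube has $m\ge e^{ck}$.

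*Proof:* The first claim combines Theorem 2(i) with the last two facts. For the second, concavity of the logarithm gives $J\ge\mathbf E\,J(S_L)$ for a uniform source. The function $1/\ln(2+t)$ is convex. Thus Theorem 2(i) averages to

$$J\ge J(B)+\frac{ck}{\ln(2+m/k)}-A ,$$

and the first fact completes the proof. □

*Corollary 2:* Let $\varepsilon>0$ be below an absolute constant. In setting (S), a partition with $J\le\varepsilon k$ has

$$m\ge k\,e^{c/\varepsilon}.$$

Conversely, if $k\ge(A/\varepsilon)\ln(1/\varepsilon)$, the uniform source on a cube has partitions of arbitrarily small distortion with $J\le\varepsilon k$ and

$$m\le k\,e^{(A/\varepsilon)\ln(1/\varepsilon)} .$$

*Proof:* The first claim restates Theorem 1. For the second, let $n$ be of order $\varepsilon^{-1}\ln(1/\varepsilon)$ and divide the coordinates into blocks of size between $n$ and $2n$. In each block take a lattice from the second fact, scaled so that all blocks have the same distortion per coordinate. The product cell $P$ has $J(P)\le Ak(\ln n)/n\le\varepsilon k/2$ and at most $k\,2^{2n+1}$ facets.

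Scale this tiling by $s$ and intersect it with the cube, which adds at most $2k$ facets to a cell. As $s\to0$, the boundary cells have total probability $O(s)$ and contribute $O(s\ln(1/s))$ to the entropy. Hence $J\to J(P)$. □

The same quantity governs the bias of a histogram. Suppose that a density is affine on a polytope $\Omega$, with gradient $a$. Replacing it by its cell averages gives the integrated squared error $\sum_lV(S_l)\,a^{\mathsf T}\Sigma_la$, where $\Sigma_l$ is the covariance of the uniform law on $S_l$. Averaged over the direction of $a$, this equals $|a|^2V(\Omega)D$, where $D$ is the distortion of the partition for the uniform source. Theorem 1 therefore limits what any choice of $N$ convex cells with few facets can do for this average bias.

### C. Computational concerns

A leaf of a tree with general hyperplanes has no more facets than its depth, apart from those of the support. A Voronoi cell has no more facets than it has neighbors, with the same proviso. In the small-distortion setting (S), Corollary 2 thus applies to both of the alternatives to boxes discussed in [1]. A loss of $\varepsilon$ nats per dimension requires, on average, $ke^{c/\varepsilon}$ tests along a path or $ke^{c/\varepsilon}$ neighbors per unit, once the facets of the support are discounted. This holds for every learning rule.

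The greedy sparse regression encoder of [15] also has convex cells, with no more facets than the number of inner products it computes. With polynomially many inner products, it approaches the Gaussian rate-distortion function with a gap of order $\ln\ln k/\ln k$. Its authors ask for faster convergence. By Theorem 1, at fixed $D<1$, any encoder whose cells are convex with polynomially many facets has a gap of order at least $1/\ln k$.

The theorem does not cover encoders that merge several convex regions into one codeword. It also does not limit the running time of algorithms, such as trellis search, that handle exponentially many facets implicitly.

## V. Conclusion

The number of facets alone limits the quality of a convex quantization cell. For $2k\le m\le e^{ck}$, the best polytope falls short of the ball by a relative amount of order $1/\ln(m/k)$, and random intersections of slabs attain this order. The lower bound carries over to arbitrary convex partitions of smooth sources at small distortion, and of white Gaussian sources at all rates.

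Two gaps remain. The constants are far from optimal, so the bounds have no numerical force in the small dimensions simulated in [1]. Moreover, the polytopes of appendix C need not tile space. For partitions, a factor $\ln(1/\varepsilon)$ separates the two exponents in Corollary 2, and we do not know whether tiling makes this factor necessary.

## Appendix

### A. Proof of Lemma 1

For almost every $(L,Y)$, both $w$ and $\nabla\Phi(w)$ are square integrable under $\pi$. The divergence theorem therefore applies to the fields below, with a smooth cutoff if $K$ is unbounded.

Since $\nabla\rho=-(w+\nabla\Phi)\rho$, integration over $K$ gives

$$-b-f=\int_K\nabla\rho=\sum_i\lambda_iu_i .$$

The slack $\xi=\beta_i-\langle u_i,W\rangle$ is nonnegative, and its law under $\pi$ is log-concave by Prékopa's theorem. Such a variable has an increasing hazard rate, so its standard deviation is at most its mean [16]. This is the inequality $u_i^{\mathsf T}\Gamma u_i\le d_i^2$.

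Next apply the divergence theorem to $(w-b)\rho(w)$. On the $i$th facet we have $\langle u_i,w-b\rangle=d_i$, whence

$$\sum_i\lambda_id_i=k-\operatorname{tr}\Gamma-\int\big\langle w-b,\nabla\Phi(w)-\nabla\Phi(b)\big\rangle\,d\pi .$$

The last integral vanishes in (G). In (S) it is at least $-(\tau/4)\operatorname{tr}\Gamma$, because the segment from $b$ to $w$ lies in $K$.

Finally, $W\sim\gamma$ implies $\mathbf E\operatorname{tr}\Gamma+\mathbf E|b|^2=k$. Taking expectations gives

$$\mathbf E\sum_i\lambda_id_i\le\mathbf E|b|^2+\tau\Delta/4\le2g+\tau\Delta/4 .$$

□

### B. Proof of Lemma 2

Let $I$ range over the sets of facets of $S_L$ whose normals are linearly independent, including the empty set. Let $F_I$ be the span of these normals and $P_I$ the projection onto it. Let $\Gamma_I$ be the covariance of $P_IW$ under $\pi$, regarded as an operator on $F_I$. It is positive definite because $\pi$ has a density. Define

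$$\Psi(I)=\frac{|P_IY|^2}{T^2}+\operatorname{tr}\Gamma_I-\ln\det\Gamma_I-2|I|,\qquad\Psi(\emptyset)=0 .$$

Choose $I$ to maximize $\Psi$, breaking ties in a fixed order. Put $F=F_I$ and $r=|I|$.

*First inequality.* There is nothing to prove if $u_i\in F$. Otherwise let $v=P_{F^\perp}u_i/|P_{F^\perp}u_i|$ and

$$s^2=\min_{z\in F}\ (v+z)^{\mathsf T}\Gamma(v+z)\ \le\ v^{\mathsf T}\Gamma v .$$

This is a Schur complement, so adding $i$ to $I$ multiplies $\det\Gamma_I$ by $s^2$. Maximality of $I$ gives

$$\frac{\langle Y,v\rangle^2}{T^2}+v^{\mathsf T}\Gamma v-\ln s^2\le2 .$$

Since $v^{\mathsf T}\Gamma v-\ln s^2\ge s^2-\ln s^2\ge1$, we have $|\langle Y,v\rangle|\le T$. The same display gives $s\ge1/e$.

Now $u_i=|P_{F^\perp}u_i|\,(v+z)$ for some $z\in F$. Hence $u_i^{\mathsf T}\Gamma u_i\ge s^2|P_{F^\perp}u_i|^2$, and

$$\big|\langle P_{F^\perp}Y,u_i\rangle\big|=|P_{F^\perp}u_i|\,|\langle Y,v\rangle|\le eT\sqrt{u_i^{\mathsf T}\Gamma u_i}.$$

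*Second inequality.* Project $\pi$ onto $F$ and use the maximum entropy property of the Gaussian law. This gives

$$\operatorname{tr}\Gamma_I-\ln\det\Gamma_I-r\le2\,\mathrm{KL}(\pi\|\gamma).$$

Together with $\Psi(I)\ge0$, it yields

$$\mathbf E\,r\le\frac{\mathbf E|P_FY|^2}{T^2}+2g. \tag{6}$$

For an inequality in the other direction, let $Y'\sim\mathcal N(0,(1+\tau)I)$. By (1) and data processing, the divergence of the law of $Y$ given $L$ from that of $Y'$ is at most $J$ on average. For a fixed cell $S_l$, put

$$\Theta_l(y)=\max_{I'}\Big(\frac{|P_{I'}y|^2}{8}-\frac{T^2|I'|}{16}\Big),\qquad a=\sqrt2\,e^{-T^2/16},$$

where $I'$ ranges over the same family as $I$. Since $1+\tau\le2$, we have $\mathbf E\exp(|P_{I'}Y'|^2/8)\le2^{|I'|/2}$. Therefore

$$\mathbf E\,e^{\Theta_l(Y')}\le\sum_{I'}a^{|I'|}\le(1+a)^{m_l}\le e^{am_l}.$$

The Donsker–Varadhan inequality, applied in each cell and averaged, gives $\mathbf E\,\Theta_L(Y)\le J+am$. By the choice of $T$, we have $am\le\Delta/2000$. Taking $I'=I$ in the maximum, we obtain

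$$\mathbf E|P_FY|^2\le\frac{T^2}2\,\mathbf E\,r+8J+\frac{\Delta}{250}. \tag{7}$$

Substitute (6) into (7). Since $\mathbf E|P_FY|^2$ is finite, it can be collected on the left, and the second inequality follows. □

### C. Proof of Theorem 2(ii)

For $2k\le m<40k$, take the cube. Otherwise let $n=\lfloor m/2\rfloor\ge20k$. We use a random intersection of slabs, a standard construction in convex geometry:

$$P=\{x:|\langle z_i,x\rangle|\le t,\ i=1,\dots,n\},$$

where $z_1,\dots,z_n$ are independent with law $\gamma$. Let $\zeta$ be a standard normal variable with density $\varphi$. Then

$$\Pr(x\in P)=e^{n\psi(\ln|x|)},\qquad\psi(s)=\ln\Pr\big(|\zeta|\le te^{-s}\big).$$

The function $\psi$ is decreasing. It is also concave, because $\ln|\zeta|$ has a log-concave density. Its slope at zero is $-\eta(t)$, where

$$\eta(t)=\frac{2t\varphi(t)}{\Pr(|\zeta|\le t)} .$$

The function $\eta$ is continuous, with limits $1$ at zero and $0$ at infinity. We can therefore choose $t$ so that $n\,\eta(t)=2(k+2)$.

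Since $\eta(t)\ge e^{-t^2/2}$, we have $t^2\ge2\ln(n/6k)\ge2\ln(m/15k)$. The tail bound $\Pr(|\zeta|>t)\le2\varphi(t)/t$ then gives

$$-n\psi(0)\le n\,\frac{\Pr(|\zeta|>t)}{\Pr(|\zeta|\le t)}\le\frac{n\,\eta(t)}{t^2}\le\frac{k+2}{\ln(m/15k)}. \tag{8}$$

Let $B$ be the unit ball and $v_0=e^{n\psi(0)}V(B)$. Monotonicity of $\psi$ gives $\mathbf E\,V(P)\ge v_0$. Concavity gives $n\psi(s)\le n\psi(0)-2(k+2)s$. Hence $\mathbf E\,V(P)$ is finite, and polar coordinates yield

$$\mathbf E\int_P(|x|^2-1)_+\,dx\le v_0\,k\int_0^\infty(e^{2s}-1)\,e^{-(k+4)s}\,ds\le\frac{2v_0}{k}.$$

Some bounded realization of $P$ therefore satisfies

$$V(P)-\frac k4\int_P(|x|^2-1)_+\,dx\ \ge\ \frac{v_0}2 .$$

For this polytope $V(P)\ge v_0/2$, and the mean of $|x|^2$ is at most $1+4/k$. The corresponding mean over $B$ is $k/(k+2)$. By (8),

$$J(P)-J(B)\le\frac k2\ln\Big[\Big(1+\frac4k\Big)\Big(1+\frac2k\Big)\Big]+\ln2-n\psi(0)\le4+\frac{k+2}{\ln(m/15k)} .$$

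The polytope $P$ is centrally symmetric and has at most $2n\le m$ facets. □
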